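# Non-convergence of OT-Flow on a smooth domain in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** OT-Flow is a generative model that adds a Kullback–Leibler terminal penalty, with weight $\alpha$, to the Benamou–Brenier action. Jing and Li proved that, on a bounded smooth domain, its minimizers converge to optimal transport as $\alpha\to\infty$, weakly and along subsequences. We show that in this generality the subsequence cannot be removed, no rate holds, and weak convergence cannot be improved to total variation. Given any positive function $\omega(\alpha)\to0$, we construct a bounded non-convex domain in $\mathbb R^3$ with $C^\infty$ boundary and a smooth, strictly positive data density. The target is the Gaussian restricted to the domain. In this example no choice of minimizers converges. Along one sequence of penalties, all minimizers are at weak distance at least $\omega(\alpha)$ from all optimal transports. Along another, they remain at a fixed positive distance in total variation.

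**Mathematics Subject Classification:** 49Q22; 68T07

## 1 Introduction

Continuous normalizing flows [7] learn a velocity field that carries a data distribution $\mu$ to a Gaussian $\gamma$, and produce samples by reversing the flow. Many fields accomplish this. Finlay et al. [10] and Onken et al. [15] proposed to choose among them by penalizing kinetic energy. The resulting model, OT-Flow, minimizes
$$
F_\alpha=\int_0^1\!\!\int|v_t|^2\,d\rho_t\,dt+\alpha\,\mathbb{KL}[\rho_{t=1}\|\gamma],\qquad \partial_t\rho+\nabla\cdot(\rho v)=0,\quad \rho_{t=0}=\mu. \tag{1.1}
$$
For $\alpha=\infty$ the penalty becomes the constraint $\rho_{t=1}=\gamma$, and (1.1) is the Benamou–Brenier form of optimal transport (OT) [3].

Jing and Li [13, Theorem 3.1] studied (1.1) on a bounded smooth domain $D$ with no flux through the boundary. They proved $\Gamma$-convergence of $F_\alpha$ to $F_\infty$, and deduced that minimizers converge weakly, along subsequences, to solutions of OT. One would like convergence of the whole family, a rate, and a stronger topology, at least for smooth positive data and a Gaussian target.

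We give one example, on a non-convex $C^\infty$ domain in $\mathbb R^3$, in which all three improvements fail (Theorem 5.1). The example depends on the rate to be violated. The lower bounds hold between the full sets of minimizers, so a better selection of minimizers cannot avoid them. The result concerns the variational problem (1.1) itself, with no network or sampling error.

On a convex domain, Brenier's theorem [4] makes the limit unique, and the whole family converges. Baptista et al. [2] treat the same penalty limit for weighted Euclidean costs, and [17] obtains rates for a Sinkhorn-penalized control problem on the torus. Ford [11] proves quantitative stability of Euclidean optimal plans. On the negative side, Letrouit [14] constructs unstable optimal maps using unbounded densities or disconnected supports. Gwozdz [12] shows that entropic plans need not converge for a specially constructed cost. In our example the Lagrangian is $|v|^2$, the support is connected, and both densities are smooth and bounded below. We know of no earlier example of non-convergence or arbitrarily slow convergence for (1.1).

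Shortest paths can branch along an obstacle, a phenomenon studied in OT by Cavalletti [5]. We use it to give a positive amount of mass two routes of exactly equal length. We then arrange that the trajectories for finite $\alpha$ touch parts of the boundary that the limiting trajectories miss. An arbitrarily small bump there forces the choice of route at one value of $\alpha$ and leaves it free at much larger values. Finally we alternate the forced route. This last scheme is borrowed from examples of non-convergence of Gibbs measures [6, 8]. The regularity theory we use is due to De Philippis and Figalli [9] and to Otto, Prod'homme and Ried [16].

Section 2 fixes the setting. Section 3 constructs the unperturbed domain, and Section 4 studies the local structure of minimizers. Section 5 proves the main theorem, and Section 6 discusses its scope.

## 2 Setup and notations

Fix a smooth positive function $G$ on $\mathbb R^3$, for instance the Gaussian density. For a bounded connected open set $D$ with $C^\infty$ boundary, let $\gamma$ be the probability measure on $\bar D$ with density proportional to $G$. The data $\mu$ always has a positive density in $C^\infty(\bar D)$. We identify measures with their densities.

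In (1.1), $\rho$ is a weakly continuous curve of probability measures on $\bar D$. The continuity equation holds in distributions on $(0,1)\times\mathbb R^3$, which is the weak form of the no-flux condition. For $0<\alpha\le\infty$, let $\mathcal M_\alpha$ be the set of curves $\rho$ that occur in minimizers. We compare curves by
$$
\mathbf d(\rho,\rho')=\int_0^1W_1(\rho_t,\rho'_t)\,dt,\qquad \|\rho-\rho'\|=\int_0^1\|\rho_t-\rho_t'\|_{TV}\,dt .
$$
On curves of bounded action, $\mathbf d$ metrizes the weak convergence used in [13].

Let $d_D$ be the length distance in $\bar D$. Put $C=d_D^2/2$ and $\varepsilon=2/\alpha$. The next two propositions are standard, and we prove them in Appendix A.

**Proposition 2.1.** *There is a pair of continuous functions $(\varphi,\psi)$, unique up to adding $(a,-a)$ with $a\in\mathbb R$, with the following properties: $\varphi(x)+\psi(y)\le C(x,y)$ everywhere, and equality holds almost everywhere for some plan with marginals $\mu$ and*
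$$
\nu=e^{-\varepsilon\psi}\gamma\Big/\int e^{-\varepsilon\psi}\,d\gamma. \tag{2.1}
$$
*Call $(x,y)$ a **contact pair** if equality holds there. Call a constant-speed shortest path $[0,1]\to\bar D$ **active** if its endpoints form a contact pair. Then $\mathcal M_\alpha$ consists of the curves of time marginals of the probability measures $\Pi$ on active paths with endpoint laws $\mu$ and $\nu$.*

We call such a $\Pi$ a *minimizing measure*.

**Proposition 2.2.** *Let $D_n=\Phi_n(D)$, where the diffeomorphisms $\Phi_n$ tend to the identity in $C^1$. Let $\mu_n\rightharpoonup\mu$ and $\varepsilon_n\to\varepsilon\ge0$. Then the normalized potentials, composed with $\Phi_n$, converge uniformly. Every sequence of active paths has a subsequence converging uniformly to an active path. Every sequence of minimizing measures has a subsequence converging weakly to a minimizing measure.*

In particular, for a closed set $\mathcal A$ of paths, each of the statements
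$$
\text{“no active path lies in }\mathcal A\text{”},\qquad \text{“}\Pi(\mathcal A)<\kappa\text{ for every minimizing }\Pi\text{”} \tag{2.2}
$$
persists under small perturbations of $(D,\mu,\varepsilon)$.

We also use the following case of [16, Theorem 1.1].

**Theorem 2.1** (Otto–Prod'homme–Ried). *Let $U,V\subset\mathbb R^2$ be compact neighborhoods of $0$. Let $c(\xi,\eta)$ be smooth on $U\times V$, with $c_\xi(\xi,\cdot)$ and $c_\eta(\cdot,\eta)$ injective, $\det c_{\xi\eta}\ne0$, and $c_{\xi\eta}(0,0)=-I$. Let $\pi$ be a $c$-optimal plan between densities $f$ on $U$ and $g$ on $V$, with $f(0)=g(0)=1$. Put*
$$
\mathcal E(r)=r^{-4}\int_{|\eta|<4r}|\xi-\eta|^2\,d\pi+r\big([f]^2+[g]^2+[c_{\xi\eta}]^2\big),
$$
*where the brackets are $C^{1/2}$ seminorms on balls of radius $4r$. If $r$ and $\mathcal E(r)$ are below thresholds depending on $c$, then over $\{|\eta|<r\}$ the support of $\pi$ lies in a graph $\xi=S(\eta)$, with $r[DS]_{C^{1/2}}^2\le \mathrm{const}\cdot\mathcal E(r)$.*

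## 3 A domain with two families of shortest paths

### 3.1 Construction of the domain

Write points of $\mathbb R^3$ as $(u,w)$, with $u\in\mathbb R^2$ and height $w$. We describe a $C^1$ curve in the plane $w=0$ by listing its straight segments $[\theta;l]$, of direction angle $\theta$ and length $l$. Consecutive segments are joined by an arc of a unit circle, along which the angle changes monotonically from one listed value to the next. With $\beta=\pi/4$, consider two *routes* that start with the same ray:
$$
\begin{aligned}
\mathcal T^+&:\ [-\beta;\infty],\ [\beta;100],\ [0;100],\ [\beta;10],\ [-\beta;10],\ [0;200+2\beta],\ [-\beta;\infty],\\
\mathcal T^-&:\ [-\beta;\infty],\ [0;200+2\beta],\ [\beta;10],\ [-\beta;10],\ [0;100],\ [\beta;100],\ [-\beta;\infty].
\end{aligned}
$$
They run along the two sides of a rounded parallelogram. They consist of the same pieces in a different order, so they reach the same final ray after the same arclength. Their first arcs lie on a common circle, and so do their last arcs.

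The two segments of length $10$ and the three adjacent arcs form the *hump* of a route. The humps are translates of each other. Both begin at arclength $200+3\beta$, measured from the end of the initial ray.

The arcs lie on the boundaries of ten disjoint unit discs. Consider the vertical solid cylinders over these discs. In each hump, rotate the middle cylinder by the same small angle $\vartheta$ about the line containing the first segment of the hump.

Let $N_\delta$ be the $\delta$-neighborhood of $\mathcal T=\mathcal T^+\cup\mathcal T^-$ in $\mathbb R^3$. Let $E_\vartheta$ be $\bar N_\delta$ minus the open cylinders. The cross-sections of $\bar N_\delta$ at the midpoints of the finite segments are flat discs, which we call *gates*. Fix $\delta$ small. The gates cut $E_\vartheta$ into ten cells arranged in a cycle. Each cell meets exactly one cylinder, and the polar angle about its axis is single-valued on the cell.

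In polar coordinates about an axis, with $\theta$ increasing in the direction of travel, put
$$
h^\pm(u)=\sqrt{r^2-1}-\arccos(1/r)\pm\theta .
$$
The taut path from $(u,w)$ to $(u',w')$ around the cylinder consists of a segment, a helical arc and a segment. It is the unique shortest path in its homotopy class outside the cylinder, and its length is
$$
\sqrt{(h^-(u)+h^+(u'))^2+(w-w')^2}. \tag{3.1}
$$
For small $\delta$, this applies with a nontrivial arc to each passage through a cell along a route. The gradient of $h^\pm$ is a unit vector along the tangent segment. Its Hessian has rank one and is positive in the orthogonal direction.

We first construct the domain for $\vartheta=0$. Remove the closed cylinders from $N_{\delta/2}$. Round the edges by a slight enlargement within a bounded region, avoiding the cylinders, to obtain a smooth connected open set with closure in $N_\delta$. Cut off its two infinite round tubes, and call the remainder the *core*. Replace each tube by a smoothly attached convex solid of revolution, obtained by rounding a long cone. These are the two *ends*.

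Define $s=\mathrm{const}-h^-$ on the initial end and $s=\mathrm{const}+h^+$ on the final end, using the first and last cylinders. Choose the constants so that $s$ is arclength on $\mathcal T$, and set $s=0$ on the core. We take the ends so that the maximum of $|s|$ on each lies in $(0.95L,L)$, and the radius is at most $\delta/3$ where $|s|\ge L/2$.

For small $\vartheta$, apply a diffeomorphism near the identity that performs the two rotations and is supported near the rotated cylinders. This gives $D$. We have $\bar D\subset E_\vartheta$. Along the core, $\bar D$ contains all points of $E_\vartheta$ within $0.49\delta$ of $\mathcal T$.

The ends are convex and the core has finite intrinsic diameter. Hence
$$
\big|d_D(x,y)-|s(x)-s(y)|\big|\le K\qquad(x,y\in\bar D), \tag{3.2}
$$
with $K$ independent of $L$ and of small $\vartheta$. Fix a large $L>1000K$. Then fix $\vartheta>0$ small enough for the next two lemmas.

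### 3.2 The shortest paths

Let $X=\bar D\cap\{s\le-L/2\}$ and $Y=\bar D\cap\{s\ge L/2\}$. Denote the map $(s,w)$ by $\xi$ on $X$ and by $\eta$ on $Y$. These maps take values in
$$
\mathsf X=[-L,-L/2]\times[-\delta/2,\delta/2],\qquad \mathsf Y=[L/2,L]\times[-\delta/2,\delta/2].
$$
A point of $X$ or $Y$ is said to lie *over* its image. In each hump, let $P$ and $Q$ be the vertical lines through the midpoints of the first and third arcs. Their arclength positions $s_P,s_Q$ are the same on both routes.

**Lemma 3.1.** *Each $x\in X$ is joined to each $y\in Y$ by exactly two shortest paths $\sigma^\pm_{x,y}$ in $\bar D$, one along each route. Their length is $\ell(\xi(x),\eta(y))$, where*
$$
\ell(\xi,\eta)=\min_{|p|,|q|\le2\delta/3}\Big\{|\xi-(s_P,p)|+J(p,q)+|(s_Q,q)-\eta|\Big\}. \tag{3.3}
$$
*Here $J$ is smooth, $J_{pq}<0$, and the expression in braces is strictly convex in $(p,q)$. The function $c=\ell^2/2$ is smooth on $\mathsf X\times\mathsf Y$ and satisfies*
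$$
\big\|D^2\big(c-\tfrac12|\xi-\eta|^2\big)\big\|\le\tfrac14 . \tag{3.4}
$$

*Proof.* Gates are convex, so a shortest path in $E_\vartheta$ meets each gate during at most one time interval. It therefore passes in order through the cells of one route. Its length is at least the sum $\mathcal L$ of six expressions (3.1), regarded as a function of five gate points.

Let $\vartheta=0$, and let $l_1,\dots,l_6$ be the planar lengths in (3.1). Then
$$
\mathcal L\ge\Big(\big(\textstyle\sum_i l_i\big)^2+(w(y)-w(x))^2\Big)^{1/2}.
$$
Each gate point enters $\sum_i l_i$ through a sum $h^++h^-$. This sum has positive second derivative along the planar gate and is stationary at its center. Thus $\mathcal L$ has a unique minimum: the planar points are the centers, and height is affine in planar arclength.

This minimum is nondegenerate. Indeed, $\mathcal L$ is convex in the $l_i$ and the heights, and at the minimum all $\partial\mathcal L/\partial l_i$ are equal and positive. Its Hessian is therefore a positive multiple of the Hessian of $\sum_i l_i$, plus a nonnegative form that is positive on variations of the heights alone. The corresponding path lies within $\sqrt2\,\delta/3<0.48\delta$ of $\mathcal T$.

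By compactness and the implicit function theorem, the minimum remains unique and depends smoothly on $(x,y,\vartheta)$ for small $\vartheta$. Let $\sigma_{x,y}^\pm$ be the resulting paths. They stay within $0.48\delta$ of $\mathcal T$, and the ends are convex, so they lie in $\bar D$.

The same argument defines the smooth minimal length $J(p,q)$ through a hump, from height $p$ on $P$ to height $q$ on $Q$. It is the same for both humps, by translation. Before $P$ and after $Q$ all cylinders are vertical, so the minimal lengths there are the first and last terms of (3.3). Hence both paths have length $\ell$. They are the only shortest paths in $E_\vartheta$, and so also in $\bar D$.

At $\vartheta=0$ we have $J=\sqrt{(s_Q-s_P)^2+(q-p)^2}$ and $\ell=|\xi-\eta|$. The remaining claims follow by smooth dependence on $\vartheta$. ∎

We call the minimizer $\lambda=(p,q)$ in (3.3) the *label* of the pair. By the first-order conditions, a label determines an *incoming line* through $(s_P,p)$ and an *outgoing line* through $(s_Q,q)$. Their unit directions have second components $-J_p$ and $J_q$. A pair $(\xi,\eta)$ has label $\lambda$ exactly when $\xi$ and $\eta$ lie on these lines, and the directions are then $-\ell_\xi$ and $\ell_\eta$. Since $J_{pq}<0$, the outgoing line determines the label.

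Within distance $2$ of the hump, $\sigma_{x,y}^\pm$ depends only on the label. We denote this portion by $\sigma^\pm_\lambda$.

### 3.3 The points of contact with the boundary

The purpose of the rotation is the following lemma.

**Lemma 3.2.** *Let $j\mapsto\lambda(j)$ be a smooth curve of labels with $\lambda'(0)\neq0$, whose outgoing direction has zero derivative at $j=0$. There are an arc $\Lambda=\lambda([-j_0,j_0])$, with $j_0>0$ as small as we wish, and an open neighborhood $W$ of $\lambda(0)$, with the following properties for each sign.*

*(i) The coordinate $p$ is injective on $\Lambda$.*

*(ii) For every compact $W'\subset W\setminus\Lambda$, there is a compact subset of $\partial D$ near the hump that meets every $\sigma^\pm_\lambda$ with $\lambda\in W'$ and none with $\lambda\in\Lambda$.*

*(iii) There is a small closed ball $O^\pm$ in which the paths $\sigma^\pm_\lambda$, $\lambda\in W\cup\Lambda$, are pairwise disjoint. All of them meet its interior.*

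*Proof.* The path leaves the first cylinder of the hump at a point $z_1(\lambda)$ and reaches the second at $z_2(\lambda)=z_1+le$, where $|e|=1$. Let $n_i$ be the outward unit normal of the cylinder at $z_i$. Let $k_i$ be the upward unit vector orthogonal to $e$ and $n_i$. Define linear forms on variations of the label by $a_i=k_i\cdot dz_i$.

When $\vartheta=0$, the forms $a_1,a_2$ are independent. Keeping the outgoing direction fixed then means $dp=dq$, which gives $a_1=a_2\ne0$. By compactness of the set of labels, for small $\vartheta$ the forms remain independent, and
$$
dp\ne0,\qquad a_1a_2>0\qquad\text{on }\lambda'(0). \tag{3.5}
$$
This proves (i).

The frames $(n_1,k_1)$ and $(-n_2,k_2)$ of $e^\perp$ differ by a small rotation, so
$$
\tau:=-k_2\cdot n_1=-k_1\cdot n_2 .
$$
If $\tau=0$, then $n_1=-n_2$ is orthogonal to both axes. Since $\vartheta\neq0$, it is then parallel to the line about which we rotated. This is impossible, because $n_1\perp e$ and $e$ is close to that line. Thus $\tau\neq0$.

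Continue the helical arcs of the paths $\sigma^\pm_{\lambda(j)}$ past $z_1$ on the first cylinder. By (3.5) they foliate a neighborhood of $z_1(\lambda(0))$, with coordinates $(j,t)$, where $t$ is arclength beyond $z_1(\lambda(j))$. The paths with labels in $\Lambda$ meet this neighborhood only where $t\le0$. Define coordinates on the second cylinder in the same way, with $t$ increasing in the direction of travel. There these paths occupy only points with $t\ge0$. Let $t_i(\lambda)$ be the $t$-coordinate of $z_i(\lambda)$. Both $t_1$ and $t_2$ vanish on $\Lambda$.

Differentiate the tangency conditions $(z_2-z_1)\cdot n_i=0$ at $\lambda(0)$. Let $\kappa_i>0$ be the normal curvatures in the direction $e$. When $a_i=0$ we have $dz_i=e\,dt_i$, and we obtain
$$
l\kappa_1\,dt_1=\tau a_2\quad\text{if }a_1=0,\qquad\qquad l\kappa_2\,dt_2=-\tau a_1\quad\text{if }a_2=0 .
$$
By (3.5), the variations $(a_1,a_2)=(0,1)$ and $(-1,0)$ point to the same side of $\Lambda$. Hence, for $W$ small, $t_1$ and $t_2$ have the same nonzero sign at each point of $W\setminus\Lambda$. If the sign is positive, $z_1(\lambda)$ lies on no path with label in $\Lambda$. If it is negative, the same holds for $z_2(\lambda)$. Collecting these points over $W'$ proves (ii).

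Finally, consider $(\lambda,r)\mapsto(1-r)z_1+rz_2$. At $r=1/2$, its derivative in $\lambda$ is $(a_1k_1+a_2k_2)/2$ modulo $e$. Since $\tau\ne0$, the vectors $k_1,k_2$ are independent. The map is a local diffeomorphism, which gives (iii). ∎

## 4 Local structure of the minimizers

Write $D=\{F>0\}$, with $F$ a smooth defining function. A *configuration* is a pair $(b,\mu)$ of the following kind.

- The function $b\ge0$ is smooth and supported within distance $1$ of the humps. It is so small in $C^1$ that $D_b=\{F>b\}$ is a smooth deformation of $D$.
- The density $\mu\in C^\infty(\bar D)$ is positive and has mass one on $D_b$.

We consider (1.1) on $D_b$, so from now on $C=d_{D_b}^2/2$. Since $D_b\subset D$, we have $C\ge c$ on $X\times Y$. Points of $\partial D$ where $b>0$ do not belong to $\bar D_b$.

Configurations carry the $C^\infty$ topology, with its usual metric. Small closed balls are complete, and Proposition 2.2 applies to convergent sequences.

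### 4.1 Regularity

Let $\mathcal U$ be the set of values of $\xi$ with $-0.8L<s<-L/2$ whose fibers are nonempty and transversal to $\partial D$. Define $\mathcal V$ in the same way for $\eta$ and $L/2<s<0.8L$. These sets are open. By Sard's theorem they contain almost every attained value in the stated ranges.

A hat denotes the image under $\xi$ or $\eta$ of a measure restricted to $X$ or $Y$. Integration along fibers shows that $\hat\mu$ is smooth and positive on $\mathcal U$, and that $\hat\gamma$ is smooth and positive on $\mathcal V$.

**Definition 4.1.** The problem is *regular* over an open set $V\subset\mathcal V$, with map $S$, if:

- $S$ is a smooth diffeomorphism of $V$ onto an open subset of $\mathcal U$;
- $C=c$ over a neighborhood of the graph of $S$;
- a pair with $y$ over $V$ or $x$ over $S(V)$ is a contact pair exactly when it lies over this graph.

In that case $\psi=\hat\psi\circ\eta$ over $V$, and
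$$
\nabla\hat\psi=c_\eta(S,\cdot),\qquad D^2\hat\psi<c_{\eta\eta}(S,\cdot),\qquad S_\#\hat\nu=\hat\mu\ \text{ on }S(V). \tag{4.1}
$$

To prove regularity we localize. A *window* consists of compact convex sets $U\subset\mathsf X$, $V\subset\mathsf Y$ and open sets $U'\subset U\cap\mathcal U$, $V'\subset V\cap\mathcal V$, with two properties. First, $C=c$ over $U\times V$. Second, every contact pair with $x$ over $U'$ or $y$ over $V'$ lies over $U\times V$.

In a window, for $y$ over $V'$, the value $\psi(y)$ is the minimum of $c(\xi(x),\eta(y))-\varphi(x)$ over the points $x$ over $U$. So $\psi=\hat\psi\circ\eta$ with $\hat\psi$ semiconcave. Likewise $\varphi=\hat\varphi\circ\xi$ over $U'$.

Restrict the endpoint law of a minimizing measure to the pairs over $U\times V$, and project it to $U\times V$. This gives a $c$-cyclically monotone, hence optimal, plan $\hat\pi$. Its marginals are absolutely continuous, and equal $\hat\mu$ on $U'$ and $\hat\nu$ on $V'$.

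Every point of the graph of a regular problem lies in $U'\times V'$ for some small window. By Proposition 2.2, this window can be chosen to serve all nearby problems for which $C=c$ still holds on it.

**Lemma 4.1.** *(i) In a window, for $\hat\pi$-almost every $(\xi_0,\eta_0)\in U'\times V'$, the problem is regular over a neighborhood of $\eta_0$.*

*(ii) Let $\alpha=\infty$ and $(b_n,\mu_n)\to(b,\mu)$. Suppose that the limit is regular near a closed disc, with map $S$, and that $C=c$ over a fixed neighborhood of its graph for all $n$. Suppose also that $(\hat\mu_n,\hat\gamma_n)$ is a scalar multiple of $(\hat\mu,\hat\gamma)$. Then for large $n$ the problems are regular over a fixed neighborhood of the disc, and $S_n\to S$ in $C^\infty$.*

*Proof.* (i) By (3.4), $c$ satisfies the injectivity and determinant conditions of Theorem 2.1. By Alexandrov's theorem, at almost every $(\xi_0,\eta_0)$ the superdifferentials of both potentials have first-order expansions. Nearby contact pairs thus satisfy
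$$
\xi-\xi_0=M(\eta-\eta_0)+o(|\eta-\eta_0|),\qquad M=-c_{\eta\xi}^{-1}T,\quad T=c_{\eta\eta}-D^2\hat\psi\ge0,
$$
and the analogous expansion with the variables exchanged. So $M$ is invertible and $T>0$. Conservation of mass on small balls gives $\hat\mu(\xi_0)|\det M|=\hat\nu(\eta_0)$.

Use the coordinates $T^{1/2}(\eta-\eta_0)$ and $-T^{-1/2}c_{\eta\xi}(\xi-\xi_0)$, and multiply $\hat\pi$ by a constant. Then $M=I$, the mixed derivative of the cost is $-I$, and both densities equal $1$ at the origin. The densities are locally Lipschitz by (2.1), so $\mathcal E(r)\to0$. Theorem 2.1 gives a $C^{1,1/2}$ local diffeomorphism $S$.

Now $\hat\psi\in C^{2,1/2}$ solves
$$
\det\big(c_{\eta\eta}(S,\eta)-D^2\hat\psi\big)=\mathrm{const}\cdot|\det c_{\xi\eta}(S,\eta)|\,\frac{e^{-\varepsilon\hat\psi}\,\hat\gamma}{\hat\mu(S)},
$$
where $S$ is a smooth function of $(\eta,\nabla\hat\psi)$. The equation is elliptic near $\eta_0$, so Schauder estimates make $\hat\psi$ and $S$ smooth. Then $\hat\varphi$ is smooth too. Injectivity of $c_\xi$ and $c_\eta$ excludes all contact pairs off the graph.

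(ii) Fix a point of the graph and a common window. After removing the scalar factor, the normalized cost and local densities do not depend on $n$. Choose $r$ so small that $\mathcal E(r)$ is well below the threshold for the limit. Contact pairs converge, so the hypothesis of Theorem 2.1 holds at this $r$ for large $n$. We obtain $S_n\to S$ uniformly, with uniform $C^{1,1/2}$ bounds, and Schauder estimates give convergence in $C^\infty$. Finitely many windows cover the graph over the disc. The maps $S_n$ are injective there because they are $C^1$-close to $S$. ∎

**Lemma 4.2.** *There is a configuration $(0,\mu)$ whose OT problem is regular over some open disc.*

*Proof.* Choose a smooth positive $\mu$ such that
$$
\mu(s>-0.6L)<\gamma(s\ge0.9L),
$$
$$
\gamma(s\ge0.8L)<\mu(s>-0.8L)<\mu(s>-0.9L)<\gamma(s\ge0.6L).
$$
Counting mass, there is a contact pair with $s(x)\le-0.6L$ and $s(y)\ge0.9L$. There is another with $s(x)\le-0.9L$ and $s(y)\ge0.6L$.

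Any two contact pairs satisfy $C(x,y)+C(x',y')\le C(x,y')+C(x',y)$. By (3.2), this implies
$$
(s(x)-s(x'))(s(y)-s(y'))\ge-10KL>-L^2/100 .
$$
Compare an arbitrary contact pair with the two found above. We get
$$
s(y)\le0.8L\ \Rightarrow\ s(x)<-L/2,\qquad\qquad s(x)\ge-0.8L\ \Rightarrow\ s(y)>L/2 .
$$
Hence $\mathsf X,\mathsf Y,\mathcal U,\mathcal V$ form a window. Since $\mu(s>-0.8L)>\gamma(s\ge0.8L)$, we have $\hat\pi(\mathcal U\times\mathcal V)>0$. Apply Lemma 4.1(i). ∎

### 4.2 Prescribing the potential

A local change of the potential can be realized by changing the data.

**Lemma 4.3.** *Let $(b_n,\mu_n)\to(b,\mu)$. Suppose that all the OT problems are regular over a fixed neighborhood of a closed disc $\bar V$, that $S_n\to S$ in $C^\infty$, and that $C=c$ over a fixed neighborhood of the graph of $S$. Let $\psi_n'$ be smooth functions on $V$ such that:*

- *$\psi'_n-\hat\psi_n$ is supported in a fixed compact set $V_0\subset V$ and tends to $0$ in $C^1$;*
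- *$D^2\psi_n'(\eta)<c_{\eta\eta}(\xi,\eta)$ for all $\eta\in V$ and all $\xi$ in a fixed neighborhood of $S(\bar V)$.*

*Then for large $n$ there is a configuration $(b_n,\mu_n')$ whose OT problem is regular over $V$ with potential $\psi'_n$. If $\psi'_n-\hat\psi_n\to0$ in $C^\infty$, then $\mu_n'\to\mu$ in $C^\infty$.*

*Proof.* Define $S_n'$ near $S_n$ by $c_\eta(S_n',\cdot)=\nabla\psi_n'$. The Hessian inequality makes $S_n'$ a local diffeomorphism. It is injective because $c(\xi,\cdot)-\psi_n'$ is strictly convex. It equals $S_n$ outside $V_0$ and maps into $S_n(V)$ for large $n$. Hence it is a diffeomorphism onto $S_n(V)$.

Let $h_n=(S_n')_\#\hat\gamma_n/(S_n)_\#\hat\gamma_n$ on $S_n(V)$. This function is smooth, positive, and equal to $1$ outside $S_n(V_0)$. Put $\mu_n'=(h_n\circ\xi)\mu_n$ over $S_n(V)$, and $\mu_n'=\mu_n$ elsewhere. The total mass is unchanged.

Replace the potentials by $\psi_n'$ over $V$ and by
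$$
\varphi_n'(S_n'(\eta))=c(S_n'(\eta),\eta)-\psi_n'(\eta)
$$
over $S_n(V)$. The changes tend to zero uniformly, and occur only over $V_0$ and $S_n(V_0)$.

Over $S_n(V)\times V$, strict convexity gives $\varphi_n'+\psi_n'\le c\le C$, with equality throughout exactly on the graph of $S_n'$. Consider any other pair at which a potential has changed. By compactness and regularity of the limit, $C-\varphi_n-\psi_n$ is bounded below at such pairs by a positive constant, for all large $n$. So the inequality stays strict there.

Finally, replace the part of the plan over the old graph by a lift of $(S_n',\mathrm{id})_\#\hat\gamma_n$, using the conditional laws on the fibers. The new plan has marginals $\mu_n'$ and $\gamma_n$ and lives on the new contact set. Proposition 2.1 identifies the potentials. The last assertion follows from the formula for $h_n$. ∎

Take the configuration of Lemma 4.2 and a point $\eta_*$ of its disc. Put $v_*=|\nabla\hat\psi(\eta_*)|>0$. Choose a planar curve through $\eta_*$, parametrized by arclength $j$, with unit normal $\nabla\hat\psi(\eta_*)/v_*$ and zero curvature at $j=0$. Let $\eta=H(R,j)$ be its normal coordinates, where $R$ is the signed distance.

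In these coordinates the density of $\hat\gamma$ is $g(R,j)=\hat\gamma(H(R,j))(1+Rk(j))$, where $k$ is the signed curvature. The number $k'(0)$ enters $\partial_R\partial_j\log g(0,0)$ additively. We choose it so that
$$
\partial_R\partial_j\log g\ne0\quad\text{near }(0,0). \tag{4.2}
$$
Changing $b$ only multiplies $g$ by a constant, so (4.2) holds in every configuration.

Set $\tilde\psi=\hat\psi(\eta_*)+v_*R$, and define $\tilde S$ by $c_\eta(\tilde S,\cdot)=\nabla\tilde\psi$. Since $D^2\tilde\psi(\eta_*)=0$, the map $\tilde S$ is a local diffeomorphism. The pair $(\tilde S H(R,j),H(R,j))$ has length $v_*$, and its outgoing line is the normal line with parameter $j$. Its label $\lambda(j)$ therefore does not depend on $R$, and
$$
\ell\big(\tilde SH(R',j),H(R,j)\big)=v_*+R-R'. \tag{4.3}
$$
The curve $\lambda(j)$ satisfies the hypotheses of Lemma 3.2. Fix the resulting $\Lambda$, $W$ and $O^\pm$, with $j_0$ small compared with the charts $H$ and $\tilde SH$.

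We now make $\tilde\psi$ the potential near $\eta_*$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$
\chi_n=\chi\big(n^{-1}\log(1/|\eta-\eta_*|)\big),\qquad \psi_n'=\hat\psi+\chi_n(\tilde\psi-\hat\psi).
$$
Since $\tilde\psi-\hat\psi=O(|\eta-\eta_*|^2)$, we have $\psi_n'\to\hat\psi$ in $C^1$ and
$$
D^2\psi_n'=(1-\chi_n)D^2\hat\psi+\chi_nD^2\tilde\psi+O(1/n).
$$
Lemma 4.3 applies on a small disc, with a constant sequence of configurations. It gives a configuration $(0,\mu^0)$ that is regular near $\eta_*$ with map $\tilde S$.

Fix a small closed disc $B$ centered at $\eta_*$ inside this region. For $A\subset B$, let $\Lambda(A)$ be the set of labels of the pairs $(\tilde S(\eta),\eta)$, $\eta\in A$. We take $B$ so small that $\Lambda(B)\subset\Lambda\cap W$, $\|D^2\tilde\psi\|<1/2$ on $B$, and (4.2) holds on a coordinate rectangle around $B$.

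**Definition 4.2.** A configuration is *prepared* if its OT problem is regular over a neighborhood of $B$ with map $\tilde S$, and $\operatorname{spt}b$ misses $\sigma^-_\lambda$ for all $\lambda\in\Lambda(B)$.

The configuration $(0,\mu^0)$ is prepared. This property can be restored after a bump is added.

**Lemma 4.4.** *Let $(b,\mu)$ be prepared. Let $b'\ge0$ be smooth and supported within distance $1$ of the humps, with support missing $\sigma^-_\lambda$ for all $\lambda\in\Lambda(B)$. Then for large $n$ there are prepared configurations $(b+b'/n,\mu_n')$, and they converge to $(b,\mu)$.*

*Proof.* The paths $\sigma_\lambda^-$ with $\lambda$ near $\Lambda(B)$ remain in the closed domain. So $C=c$ over a fixed neighborhood of the graph of $\tilde S|_B$.

The target density changes by a constant factor tending to $1$. Multiply $\mu$ by the same factor, and restore its mass by a small multiple of a fixed smooth function supported in the interior of the core. Lemma 4.1(ii) now gives $\hat\psi_n\to\tilde\psi$ in $C^\infty$, after normalization, near a disc $\bar V$ slightly larger than $B$. Apply Lemma 4.3 to $\hat\psi_n+\zeta(\tilde\psi-\hat\psi_n)$, where $\zeta\in C_c^\infty(V)$ equals $1$ near $B$. ∎

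### 4.3 The effect of a finite penalty

In a prepared configuration, all OT paths ending over $B$ have labels in $\Lambda$. For large finite $\alpha$, almost none do.

**Lemma 4.5.** *Fix a prepared configuration. For every sufficiently large finite $\alpha$, all contact pairs with $y$ over $B$ have $x\in X$ and a label in $W$. For almost every $\eta\in B$, this label is determined by $\eta$ and lies outside $\Lambda$.*

*Proof.* By Proposition 2.2, these pairs approach the graph of $\tilde S$ as $\alpha\to\infty$. This gives the first claim. Cover the graph by finitely many windows. By Lemma 4.1(i), the problem is regular near almost every $\eta\in B$.

On such a neighborhood write
$$
S(H(R,j))=\tilde SH(R',j'),
$$
where $R',j'$ are smooth functions of $(R,j)$. Since the configuration is prepared, $\hat\mu$ has density $g$ in the chart $\tilde SH$.

Suppose the label belongs to $\Lambda$ on a set $Z$ of positive measure. On $Z$, the outgoing line shows that the label is $\lambda(j)$, and the incoming line then shows that $j'=j$. By (4.1) and (4.3),
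$$
j'=j,\qquad \partial_j\hat\psi=0,\qquad \partial_R\hat\psi=v_*+R-R'\qquad\text{on }Z. \tag{4.4}
$$
A smooth function that vanishes on $Z$ has all its derivatives zero almost everywhere on $Z$. We may therefore differentiate identities on $Z$. From (4.4) we get, almost everywhere on $Z$,
$$
\partial_Rj'=0,\qquad\partial_jj'=1,\qquad \partial_jR'=-\partial_R\partial_j\hat\psi=0,\qquad\partial_j\partial_RR'=0 .
$$
The Jacobian equation becomes
$$
g(R',j)\,|\partial_RR'|=\mathrm{const}\cdot e^{-\varepsilon\hat\psi}g(R,j). \tag{4.5}
$$
Taking logarithms and differentiating in $j$ gives
$$
(\partial_j\log g)(R',j)=(\partial_j\log g)(R,j).
$$
By (4.2), $R'=R$. Then $\partial_RR'=1$, and since $\varepsilon>0$, (4.5) makes $\hat\psi$ constant almost everywhere on $Z$. But (4.4) now gives $\partial_R\hat\psi=v_*>0$, a contradiction. ∎

## 5 Failure of convergence from OT-Flow to optimal transport

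### 5.1 Forcing and detecting a route

Define the compact sets
$$
\Sigma^\pm=O^\pm\cap\bigcup_{\lambda\in\Lambda}\sigma^\pm_\lambda .
$$

**Lemma 5.1.** *Let $(b,\mu)$ be prepared, $A\subset B$ a closed disc, $\iota\in\{+,-\}$ and $\kappa>0$. Suppose that $\operatorname{spt}b$ misses $\sigma^\iota_\lambda$ for all $\lambda\in\Lambda(A)$. For every sufficiently large finite $\alpha$, there are prepared configurations arbitrarily close to $(b,\mu)$ in which every minimizing measure at $\alpha$ satisfies*
$$
\Pi\{\text{paths that end over }A\text{ and meet }O^{-\iota}\cup\Sigma^\iota\}<\kappa. \tag{5.1}
$$
*The support of the change in $b$ misses both $\sigma^+_\lambda$ and $\sigma^-_\lambda$ for all $\lambda\in\Lambda$.*

*Proof.* Take $\alpha$ so large that Lemma 4.5 holds, and that $\sigma^\iota_{x,y}$ misses $\operatorname{spt}b$ for every contact pair with $y$ over $A$. By Lemma 4.5, the law of the label among paths ending over $A$ is the same for all minimizing measures, and is concentrated on $W\setminus\Lambda$. Choose an open set $W'$ with compact closure in $W\setminus\Lambda$, such that the paths ending over $A$ with label outside $W'$ have mass less than $\kappa$.

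Lemma 3.2(ii), applied to $\overline{W'}$ and the sign $-\iota$, gives a compact subset of $\partial D$. Choose $b'\ge0$ positive on this set, supported near it and away from all $\sigma^\pm_\lambda$ with $\lambda\in\Lambda$. Use the configurations of Lemma 4.4. By Proposition 2.2, for large $n$ the mass bound persists, and $\sigma^\iota_{x,y}$ still lies in the closed domain for every contact pair with $y$ over $A$.

For such a pair, every shortest path in the new domain is also shortest in $\bar D$. So it is one of $\sigma^\pm_{x,y}$. If the label is in $W'$, the bump has removed a point of $\sigma^{-\iota}_{x,y}$, and only $\sigma^\iota_{x,y}$ remains. This path misses $O^{-\iota}$. It misses $\Sigma^\iota$ by Lemma 3.2(iii). ∎

The curve $\rho$ records only the positions of the particles. The next lemma shows that it still detects the route taken by those that end over $A$.

**Lemma 5.2.** *Let $(b,\mu)$ be prepared and let $A\subset\operatorname{int}B$ be a closed disc. Suppose that $\operatorname{spt}b$ misses $\sigma^\pm_\lambda$ for all $\lambda\in\Lambda(A)$. There are $\kappa>0$ and smooth functions $0\le\chi^\pm\le1$, compactly supported in $(0,1)\times O^\pm$, such that the following holds for all nearby configurations and all large $\alpha\le\infty$. Every active path whose graph meets $\operatorname{spt}\chi^\pm$ ends over $A$, and*
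$$
I^+(\rho)+I^-(\rho)>4\kappa\quad\text{for all }\rho\in\mathcal M_\alpha,\qquad\text{where } I^\pm(\rho)=\int_0^1\!\!\int\chi^\pm\,d\rho_t\,dt. \tag{5.2}
$$

*Proof.* First let $\alpha=\infty$. Take a contact pair $(x,y)$ with $y$ over the center $\eta_0$ of $A$. Both $\sigma^\pm_{x,y}$ are active. Choose times $t^\pm$ at which they are at points $z^\pm\in\operatorname{int}O^\pm$.

Suppose that an active path from $x'$ to $y'$ is at $z^\pm$ at time $t^\pm$. Exchanging its tail with that of $\sigma^\pm_{x,y}$ gives
$$
C(x,y')+C(x',y)\le C(x,y)+C(x',y').
$$
So $(x,y')$ is a contact pair, and by regularity $y'$ lies over $\eta_0$. By compactness, all active paths passing sufficiently near $(t^\pm,z^\pm)$ end over $\operatorname{int}A$. Choose $\chi^\pm$ supported in such neighborhoods and positive at their centers.

Every minimizing measure gives positive mass to the paths ending over any neighborhood of $\eta_0$. For a small neighborhood, each of these paths passes near $(t^+,z^+)$ or $(t^-,z^-)$. Thus $I^++I^-$ is positive on the compact set $\mathcal M_\infty$, which gives $\kappa$. Both conclusions persist by Proposition 2.2. ∎

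### 5.2 The counterexample

**Theorem 5.1.** *Let $G$ be a smooth positive function on $\mathbb R^3$, for example the standard Gaussian density. Let $\omega:(0,\infty)\to(0,\infty)$ tend to $0$ at infinity. There are a bounded connected domain $D^*\subset\mathbb R^3$ with $C^\infty$ boundary, a strictly positive probability density $\mu\in C^\infty(\overline{D^*})$, a constant $\kappa>0$, and sequences $\alpha_k,\alpha_k'\to\infty$, such that (1.1) on $D^*$ with target proportional to $G$ has the following properties.*

*(i) For all $k,l\ge1$, all $\rho\in\mathcal M_{\alpha_{2k}}$ and all $\rho'\in\mathcal M_{\alpha_{2l+1}}$,*
$$\mathbf d(\rho,\rho')\ge\kappa .$$
*In particular, no choice of minimizers converges weakly as $\alpha\to\infty$.*

*(ii) For all $k\ge1$, all $\rho\in\mathcal M_{\alpha_k'}$ and all $\rho^\infty\in\mathcal M_\infty$,*
$$\mathbf d(\rho,\rho^\infty)\ge k\,\omega(\alpha_k') .$$

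*(iii) For all $k\ge1$, all $\rho\in\mathcal M_{\alpha_k}$ and all $\rho^\infty\in\mathcal M_\infty$,*
$$\|\rho-\rho^\infty\|\ge\kappa .$$

*Proof.* Choose closed discs $A_0,A_1,\dots\subset\operatorname{int}B$ such that each $\Lambda(A_k)$ is disjoint from the closure of the union of the others. Apply Lemma 5.2 to $(0,\mu^0)$ and $A_0$. It gives $\chi_0^\pm$, $I_0^\pm$, $\kappa_0$, and a closed ball $\mathfrak B_0$ of configurations on which its conclusions hold for all large $\alpha$. Shrink $\mathfrak B_0$ so that, throughout it, every OT contact pair with $y$ over $A_0$ has $x$ over $\tilde S(B)$.

We construct nested closed balls $\mathfrak B_k$ with radii tending to zero. The center of $\mathfrak B_k$ will be prepared. The support of its function $b$ will miss $\sigma^+_\lambda$ for $\lambda\in\Lambda(A_0)$ and for $\lambda\in\Lambda(A_i)$, $i>k$.

Starting at the center of $\mathfrak B_{k-1}$, we make three perturbations. We take each so small that it stays in the interior of $\mathfrak B_{k-1}$ and preserves the conclusions already obtained. This is possible by (2.2).

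*Step 1.* Apply Lemma 5.1 to $A_0$ and $\kappa_0$, with $\iota=+$ for even $k$ and $\iota=-$ for odd $k$. Take $\alpha_k\ge k$ large enough for Lemma 5.2 as well. By (5.1) and (5.2), every $\rho\in\mathcal M_{\alpha_k}$ satisfies
$$
I_0^{-\iota}(\rho)<\kappa_0,\qquad I_0^\iota(\rho)>3\kappa_0,\qquad \int_0^1\!\!\int f\,d\rho_t\,dt<\kappa_0, \tag{5.3}
$$
where $f=\chi_0^+\mathbf 1_{\Sigma^+}+\chi_0^-\mathbf 1_{\Sigma^-}$ takes values in $[0,1]$.

*Step 2.* Apply Lemma 5.2 to $A_k$, obtaining $\chi_k^\pm$, $I_k^\pm$ and $\kappa_k$. Then apply Lemma 5.1 to $A_k$, $\kappa_k$ and $\iota=+$. We take $\alpha_k'\ge k$ large enough for both lemmas, and such that
$$
k\,\omega(\alpha_k')\operatorname{Lip}(\chi_k^+)\le3\kappa_k. \tag{5.4}
$$
As in Step 1, $I_k^+>3\kappa_k$ on $\mathcal M_{\alpha_k'}$.

*Step 3.* The paths $\sigma^+_\lambda$, $\lambda\in\Lambda(A_k)$, cross the line $P$ of their hump in a compact subset of $\partial D$. By Lemma 3.2(i), this set is at positive distance from the paths belonging to the other discs. Choose $b'\ge0$ positive on it and supported sufficiently near it, and apply Lemma 4.4. In the new prepared configuration, every active OT path ending over $A_k$ takes the route $\mathcal T^-$ and so misses $O^+$. This is a condition of the form (2.2), and it gives $I_k^+=0$ on $\mathcal M_\infty$.

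Let $\mathfrak B_k\subset\mathfrak B_{k-1}$ be a closed ball of radius at most $1/k$, centered at the resulting configuration, on which the conclusions of all three steps hold. The balls have a common point $(b,\mu)$. Put $D^*=D_b$.

By (5.3), $I_0^+>3\kappa_0$ on $\mathcal M_{\alpha_k}$ for even $k$, and $I_0^+<\kappa_0$ for odd $k$. Since $|I_0^+(\rho)-I_0^+(\rho')|\le\operatorname{Lip}(\chi_0^+)\,\mathbf d(\rho,\rho')$, this proves (i). In the same way, Steps 2 and 3 together with (5.4) prove (ii).

It remains to prove (iii). The final configuration is a limit of prepared ones. By Proposition 2.2, its OT potentials over $\tilde S(B)$ and $B$ are the same as theirs. Over $\tilde S(B)\times B$ we therefore have
$$
\hat\varphi(\xi)+\tilde\psi(\eta)\le c(\xi,\eta)\le C .
$$
Since $c(\xi,\cdot)-\tilde\psi$ is strictly convex on $B$, the first inequality is strict unless $\xi=\tilde S(\eta)$. So every OT contact pair with $y$ over $A_0$ lies over this graph and has $d_{D^*}=\ell$. Its active paths are among $\sigma^\pm_{x,y}$, with label in $\Lambda$. Consequently every $\rho^\infty\in\mathcal M_\infty$ satisfies
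$$
\int_0^1\!\!\int f\,d\rho_t^\infty\,dt=I_0^+(\rho^\infty)+I_0^-(\rho^\infty)>4\kappa_0 .
$$
Comparison with (5.3) gives $\|\rho-\rho^\infty\|>3\kappa_0$. We may take $\kappa=\min\{3\kappa_0,\,2\kappa_0/\operatorname{Lip}(\chi_0^+)\}$. ∎

## 6 Conclusion and discussion

For general bounded smooth domains, the convergence theorem of Jing and Li cannot be strengthened to the whole family, to any fixed rate, or to total variation. Smooth positive data and a Gaussian target do not help.

The loss and the terminal law give no sign of this failure. By (2.1), $d\nu/d\gamma=1+O(1/\alpha)$ uniformly. Inserting the OT potentials in (A.1) below gives $0\le\min F_\infty-\min F_\alpha=O(1/\alpha)$. Both estimates hold in our example, while the flow between the endpoints oscillates.

The construction uses an exact tie between routes, a third dimension, and compactly supported perturbations of the boundary. It does not decide what happens for generic domains, planar domains or analytic boundaries. It also does not concern the large data limit for a fixed network, which is the second result of [13].

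## Appendix A. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* For $\varepsilon=0$, existence of the pair is Kantorovich duality. For $\varepsilon>0$, put $\psi^C(x)=\min_y(C(x,y)-\psi(y))$ and consider
$$
\int\psi^C\,d\mu+\int\psi\,d\nu+\varepsilon^{-1}\mathbb{KL}[\nu\|\gamma].
$$
Here $\psi$ ranges over the compact convex set of functions that vanish at a base point and have $d_D$-Lipschitz constant at most the intrinsic diameter. The expression is concave and continuous in $\psi$, and convex and lower semicontinuous in $\nu$. The minimax theorem gives a saddle point. At this point $(\psi^C,\psi)$ is a Kantorovich pair for $(\mu,\nu)$, and Gibbs' variational principle gives (2.1).

By the superposition principle [1, Theorem 8.2.1], a solution of the continuity equation with finite action is represented by a measure on absolutely continuous paths with the same mean action. These paths stay in $\bar D$. Conversely, a measure on paths in $\bar D$ generates a solution with no greater action. So any competitor with terminal law $\nu'$ satisfies, for any continuous pair with $\varphi+\psi\le C$,
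$$
\tfrac12F_\alpha\ \ge\ \int\varphi\,d\mu+\int\psi\,d\nu'+\varepsilon^{-1}\mathbb{KL}[\nu'\|\gamma]\ \ge\ \int\varphi\,d\mu-\varepsilon^{-1}\log\int e^{-\varepsilon\psi}\,d\gamma . \tag{A.1}
$$
For $\varepsilon=0$ the right side is read as $\int\varphi\,d\mu+\int\psi\,d\gamma$. For a pair as in the proposition the bound is attained. Equality holds exactly when the paths are active and $\nu'=\nu$. This characterizes $\mathcal M_\alpha$.

For uniqueness, note that both marginals have full support. Every point thus has a contact partner, so $\varphi$ and $\psi$ are mutually conjugate and Lipschitz. Fix one minimizing measure. By (A.1), it is concentrated on the active paths of every pair as in the proposition. Almost every path $\sigma$ ends at an interior point where $\psi$ is differentiable. Varying this endpoint gives $\nabla\psi(\sigma(1))=\dot\sigma(1)$. This determines $\nabla\psi$ almost everywhere, and $D$ is connected. ∎

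*Proof of Proposition 2.2.* The distances $d_{D_n}(\Phi_n\cdot,\Phi_n\cdot)$ converge uniformly to $d_D$. The normalized potentials and the active paths are uniformly Lipschitz. By the theorems of Arzelà–Ascoli and Prokhorov, the potentials and any minimizing measures converge along a subsequence. The inequality $\varphi+\psi\le C$, the contact condition, minimality and constant speed of the paths, and (2.1) all pass to the limit. The uniqueness in Proposition 2.1 identifies the limiting potentials, and the assertions follow. ∎
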